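# Overfitting in Latent Space Models with Angular Constraints: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular constraints (ACs) keep the $m$ components of a latent space model (LSM) nearly orthogonal by bounding every pairwise absolute cosine by $\tau$. They were introduced to reduce overfitting, but the existing guarantee for $k$-sparse coding requires $\tau<1/k$ and involves $\tau$ only inside a logarithm. We study the uniform gap between test and training squared reconstruction error, in the worst case over the dimension and distribution of the data. When $k$ is a fixed fraction of $m$, at most one third, we determine this gap up to logarithmic factors for every $\tau$ and every sample size $n$. Generalization begins at about $m$ samples for $\tau\le1/m$, at $m^5\tau^4$ samples for $1/m\le\tau\le m^{-1/2}$, and at $m^3$ samples for larger $\tau$. We also determine the corresponding worst-case rate over linear LSMs with polynomially bounded codes and separable penalties. Both rates contain an $n^{-1/4}$ regime. For every $k\le m/3$, a constraint with $\tau\ge k^{-1/2}$ improves the worst-case gap by at most logarithmic factors.

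## 1. Introduction

A latent space model explains each data point by combining learned components. Since every component is a high-dimensional vector, the model can fit accidents of its training set. One remedy is to make the components diverse. Xie et al. (2017) formalized this through angular constraints and asked why more diversity should mean less overfitting.

For sparse coding in dimension $d$, they bounded the estimation error, for $\tau<1/k$, by a quantity of order
$$\sqrt{\frac{dm}{n}\log\frac{4\sqrt n\,k}{1-k\tau}}.$$
This leaves most of their question open. The bound hardly changes between $\tau=0$ and $\tau=1/(2k)$, and it says nothing beyond $1/k$. Moreover, an upper bound that grows with $\tau$ cannot show that the error itself grows.

In this paper we prove upper and lower bounds for the squared error over the whole range $0\le\tau\le1$, without restricting $d$. Our main contributions are as follows.

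- For sparse coding with $k$ proportional to $m$ and $k\le m/3$, we find the worst-case estimation error as a function of $m$, $\tau$ and $n$, up to logarithms.
- In the same regime, we find the worst-case rate over linear LSMs with polynomially bounded codes and separable penalties. The upper bound also covers $\ell_1$-penalized coding.
- We give a distribution on which strong ACs cost no approximation error and reduce the sample requirement of the worst empirical risk minimizer from about $m^3$ to about $m$.
- For every $k\le m/3$, we show that ACs with $\tau\ge k^{-1/2}$ give at most a logarithmic improvement in the worst case.

Section 2 discusses earlier work. Section 3 defines the models and outlines the techniques. Section 4 states the theorems, and Section 5 concludes. Complete proofs are in the supplements.

## 2. Related Works

Upper bounds that improve with diversity have been proved for classifier ensembles (Yu et al., 2011) and neural networks (Xie et al., 2015; 2017). For reconstruction models, Maurer & Pontil (2010) give dimension-free bounds that are of order at least $m/\sqrt n$. Vainsencher et al. (2011) treat $k$-sparse coding when the Babel function is bounded away from one. They obtain $\sqrt{dm/n}$ and $mk/\sqrt n$ up to logarithms, and the sparse coding theorem of Xie et al. builds on their work. They also observe that the loss can jump near linearly dependent dictionaries, and they ask for lower bounds that capture general $k$-sparse representation. Gribonval et al. (2015) and Liu et al. (2016) extend the dimension-dependent bounds to other coding schemes. All these analyses control the size of the codes, which ACs no longer do once $\tau\ge1/(k-1)$. The lower bounds of Jung et al. (2016) concern a different task, the recovery of a generating dictionary.

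Our upper bound borrows low-rank decoupling and variable sampling from dense combinatorial optimization (Frieze & Kannan, 1999; Alon et al., 2003). A similar dependence on the Frobenius norm appears in mean-field approximation (Jain et al., 2018). We also use randomized short descriptions (Daniely & Granot, 2019), multilevel sampling (Giles, 2008) and the counting of sign patterns (Goldberg & Jerrum, 1995). One lower bound stores many bits in each real parameter, as Bartlett et al. (1998) do for neural networks. Another uses the assignment testers of Dinur (2007).

## 3. Methods

### 3.1. Latent Space Models with Angular Constraints

Let $\mathcal W_\tau$ be the set of $d\times m$ matrices $W$ with unit columns satisfying $|w_i\cdot w_j|\le\tau$ for $i\ne j$. The value $\tau=1$ imposes no angular constraint. A code $a\in\mathbb R^m$ is *admissible* if $\|a\|_0\le k$ and $a_j\in A_j$ for every $j$. Given a penalty $g(a)=\sum_jg_j(a_j)$, the loss at a point $x$ of the Euclidean unit ball is
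$$f_W(x)=\min_{a\text{ admissible}}\ \|x-Wa\|^2+g(a).$$
We use the squared error, as in the training objective of Xie et al. Their theorem is stated for its square root.

Let $L(W)$ be the mean loss under a distribution $\mathcal D$, and let $\widehat L(W)$ be the mean over $n$ independent samples. The worst-case estimation error is
$$\Delta=\sup_{d\ge m,\ \mathcal D}\ \mathbb E\sup_{W\in\mathcal W_\tau}\big(L(W)-\widehat L(W)\big).$$
Smaller dimensions are covered by padding with zeros.

### 3.2. Case Studies

**Sparse Coding.** Here $A_j=\mathbb R$ and $g=0$. We write $\Delta_{\rm sc}$ for its estimation error.

**Bounded Codes.** Fix $\Lambda\ge2$. Here each $A_j\subseteq[-\Lambda,\Lambda]$ is compact and contains $0$, and each $g_j$ is continuous and nonnegative with $g_j(0)=0$. Neither needs to be convex. Examples include binary codes, bounded nonnegative codes, and the penalty $\lambda\|a\|_1$, for which we may take $k=m$ and $\Lambda=\max\{2,1/\lambda\}$. We write $\Delta_{\rm b}$ for the supremum of $\Delta$ over all such models with given $m$, $k$ and $\Lambda$.

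In both cases, comparison with $a=0$ shows that $0\le f_W\le1$ and that optimal codes satisfy $\|Wa\|\le2$.

### 3.3. Techniques

For orthogonal components, the reconstruction objective splits into one term per component. Such a sum can be estimated from a few sampled terms, so most components need only a crude description. Under ACs, the Gram matrix has at most $m^2\tau^2/\varepsilon^2$ eigenvalues farther than $\varepsilon$ from one. At accuracy $\varepsilon$, the components therefore interact through only that many directions. Duality turns the loss into a max-min of sums, indexed by these directions, and we estimate all the sums together.

Unbounded codes bring a second source of overfitting. Nearly dependent components can magnify tiny details of the dictionary. ACs allow at most $4m^2\tau^2$ independent near-dependencies, and we count their effects through hyperplane arrangements. The lower bounds show that both sources of overfitting occur.

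## 4. Analysis

Define
$$\Phi(s)=\sqrt{\frac mn}+\min\left\{\Big(\frac{ms^2\tau^2}{n}\Big)^{1/4},\ \sqrt{\frac{ms}{n}}\right\},\qquad 
\Psi(s)=\Phi(s)+\min\{s,\ s^2\tau^2\}\sqrt{\frac mn}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants and fixed powers of $\log(mn\Lambda)$, with $\Lambda=2$ for sparse coding.

### 4.1. Sparse Coding

**Theorem 1** *For all $1\le k\le m$, $\tau\in[0,1]$ and $n\ge1$,*
$$\Delta_{\rm sc}\lesssim\min\{1,\ \Psi(m),\ k\sqrt{m/n}\}.$$
*If $k\le m/3$, then also $\Delta_{\rm sc}\gtrsim\min\{1,\Psi(k)\}$. In particular:*

*(a) if $m/10\le k\le m/3$, then $\Delta_{\rm sc}\asymp\min\{1,\Psi(m)\}$ for every $\tau$ and $n$;*

*(b) if $k\le m/3$ and $\tau\ge k^{-1/2}$, then $\Delta_{\rm sc}\asymp\min\{1,k\sqrt{m/n}\}$.*

Any fixed positive fraction can replace $1/10$. Since the upper bound holds for all $k$, the rate in (a) is also the worst case over sparsity levels. Part (b) includes $\tau=1$, so it identifies a range in which ACs do not improve the rate.

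The next theorem shows that the difference can appear in the test error of fitted dictionaries.

**Theorem 2** *There is an absolute $c>0$ with the following property. For all large $m$ and $k=\lfloor m/3\rfloor$, there is a distribution on a unit sphere such that:*

*(a) some orthonormal dictionary has $L=0$, and for $\tau\le1/m$ every empirical risk minimizer $\widehat W\in\mathcal W_\tau$ satisfies $\mathbb EL(\widehat W)\lesssim(m/n)^{1/4}$;*

*(b) for $\tau\ge m^{-1/2}$ and $n\le cm^3/\log^2m$, every sample admits $W\in\mathcal W_\tau$ with $\widehat L(W)=0$ and $L(W)\ge c/\log m$.*

### 4.2. Bounded Codes

**Theorem 3** *For all $1\le k\le m$, $\tau\in[0,1]$, $n\ge1$ and $\Lambda\ge2$,*
$$\Delta_{\rm b}\lesssim\min\{1,\ \Phi(m),\ \sqrt{mk/n}\}.$$
*If $k\le m/3$, then also $\Delta_{\rm b}\gtrsim\min\{1,\Phi(k)\}$, already for the model with $A_j=[-2,2]$ and $g=0$. In particular:*

*(a) if $m/10\le k\le m/3$, then $\Delta_{\rm b}\asymp\min\{1,\Phi(m)\}$ for every $\tau$ and $n$;*

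*(b) if $k\le m/3$ and $\tau\ge\min\{k^{-1/2},\sqrt{m/n}\}$, then $\Delta_{\rm b}\asymp\min\{1,\sqrt{mk/n}\}$.*

By (b), the worst-case benefit of a fixed $\tau>0$ is a finite-sample effect for bounded codes. It is at most logarithmic once $n\ge m/\tau^2$.

### 4.3. Sensitivity to $\tau$

Table 1 summarizes the two rates. The main transition takes place between $1/m$ and $m^{-1/2}$, where the earlier condition $\tau<1/k$ almost entirely fails. The upper end is the typical absolute cosine of two random vectors in $\mathbb R^m$.

| Range of $\tau$ | Bounded codes | Sparse coding |
|---|---|---|
| $\tau\le1/m$ | $m$ | $m$ |
| $1/m\le\tau\le m^{-1/2}$ | $m^3\tau^2$ | $m^5\tau^4$ |
| $\tau\ge m^{-1/2}$ | $m^2$ | $m^3$ |

*Table 1.* Order of the sample size at which $\Phi(m)$ and $\Psi(m)$ fall below a fixed constant. These rates are tight up to logarithms for $m/10\le k\le m/3$.

## 5. Conclusions

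For sparsity proportional to the number of components, we have determined up to logarithms how much ACs reduce the worst-case estimation error. They limit the number of directions through which components interact, and they limit the number of near-dependencies that large codes can exploit.

The bounds need not match when $k\ll m$ and $\tau<k^{-1/2}$. The lower bounds concern uniform convergence and the worst empirical minimizer, so they do not exclude a better learning rule. We also do not claim that Theorem 3 is tight for each individual penalty.

## Supplements

Throughout, $c,C>0$ are absolute constants, and $\widetilde O$ hides fixed powers of $\log(mn\Lambda/\varepsilon)$. Auxiliary notation is local to each argument. We use standard facts on Gaussian matrices and empirical processes (Vershynin, 2018), along with two counting results.

**(F1)** For $x_1,\dots,x_n$ in the unit ball, the set $\{(v\cdot x_i)_i:\|v\|\le2\}$ has an $\ell_\infty$ cover of radius $\gamma$ and log-size at most $C\gamma^{-2}\log(2n)$. This is the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986).

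**(F2)** Any $T$ real polynomials of degree at most $D$ in $v$ variables realize at most $(CDT)^v$ sign vectors, zero signs included (Warren, 1968; Pollack & Roy, 1993).

### A. Sketching Sums over Components

Fix $x_1,\dots,x_n$ in the unit ball and $0<\varepsilon<1$. Given vectors $v_1,\dots,v_m$ of norm at most $2$, put $t_{ij}=v_j\cdot x_i$. A *request* consists of an index $i$, continuous functions $\phi=(\phi_1,\dots,\phi_m)$ on $[-2,2]$, and vectors $\alpha,s\in\mathbb R^m$ such that
$$\phi_j(t)\ge\alpha_j+s_j(t-t_{ij})\qquad\text{for all }j\text{ and }t.$$
The request is *exact* if $\alpha_j=\phi_j(t_{ij})$ for all $j$.

**Lemma 1** *For every $N\ge1$ there is a set of $\exp\widetilde O(m\varepsilon^{-2}\log 2N)$ sketches, independent of the $v_j$, with the following properties. Each sketch defines functionals $S_1,\dots,S_n$ of $\phi$ that are $(2m/\varepsilon)^C$-Lipschitz in the supremum norm. For any $v_1,\dots,v_m$ and any $N$ requests, some sketch satisfies*
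$$S_i(\phi)\ge\textstyle\sum_j\alpha_j-\varepsilon(1+\|s\|^2)$$
*for all the requests, and*
$$S_i(\phi)\le\textstyle\sum_j\alpha_j+\varepsilon(1+\|s\|^2)$$
*for all the exact ones.*

**Proof.** Let $T$ be the least integer with $2^{2-T}\sqrt m\le\varepsilon/2$. Put
$$\lambda=\log(8N),\qquad\beta=64T/\varepsilon,\qquad M=CT\lambda/\varepsilon^2,\qquad p_l=\min\{1,M4^{-l}\}.$$

*Construction.* For each $j$ and $l=1,\dots,T$, approximate $(t_{ij})_i$ by an element of a fixed $2^{-l}$-cover from (F1). Each approximation confines $t_{ij}$ to an interval. Let $I_{ij}^l$ be the intersection of $[-2,2]$ with the intervals of levels at most $l$. These sets are nested, and every point of $I_{ij}^l$ is within $2^{2-l}$ of $t_{ij}$, including when $l=0$.

Suppressing $i$, put $\phi_j^l=\min_{I_{ij}^l}\phi_j$. With independent $\chi_{jl}\sim\mathrm{Bernoulli}(p_l)$, define
$$S_i(\phi)=\sum_j\phi_j^0+\sum_j\sum_{l=1}^T\frac{\chi_{jl}}{p_l}\min\{\phi_j^l-\phi_j^{l-1},\ \beta4^{-l}\}.$$
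The Lipschitz bound holds because $1/p_l\le4^T$.

The sketch records each pair $(j,l)$ with $\chi_{jl}=1$, together with the approximations for $j$ up to level $l$. One such record takes $\widetilde O(4^l)$ bits, so the expected total is $\widetilde O(mM)$. By Markov's inequality, the total is $\widetilde O(mM)$ with probability at least $3/4$. We retain only sketches within this budget.

*Accuracy.* Fix a request. Put $\psi_j^l=\min\{\phi_j^l,\alpha_j\}$ and $d_{jl}=\psi_j^l-\psi_j^{l-1}$. The affine minorant gives $\psi_j^l\ge\alpha_j-2^{2-l}|s_j|$. Hence
$$0\le d_{jl}\le\min\{\phi_j^l-\phi_j^{l-1},\ 2^{3-l}|s_j|\}.$$
Let $\bar d_{jl}=\min\{d_{jl},\beta4^{-l}\}$. Since $8uv-\beta v^2\le16u^2/\beta$, we have $d_{jl}-\bar d_{jl}\le16s_j^2/\beta$.

The centered sum $X=\sum_{j,l}(\chi_{jl}/p_l-1)\bar d_{jl}$ has variance at most $64T\|s\|^2/M$, and its terms are bounded by $\beta/M$. Bernstein's inequality gives $|X|\le\frac\varepsilon2(1+\|s\|^2)$ with probability at least $1-1/(4N)$. On this event,
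$$S_i(\phi)\ge\sum_j\psi_j^T-\frac{16T}{\beta}\|s\|^2+X
\ge\sum_j\alpha_j-2^{2-T}\|s\|_1-\frac\varepsilon4\|s\|^2+X,$$
which implies the lower estimate. For an exact request, $\psi_j^l=\phi_j^l$, so
$$S_i(\phi)\le\sum_j\phi_j^T+X\le\sum_j\alpha_j+X.$$
A union bound over the requests and the length budget completes the proof. ∎

### B. Proofs of the Upper Bounds

Fix a sample and $0<\varepsilon\le1/10$. Put
$$q=\min\{m,m^2\tau^2/\varepsilon^2\},\qquad\rho=\min\{m,4m^2\tau^2\},\qquad\kappa=14m^{3/2},\qquad\delta=\varepsilon/\kappa.$$
Write $W=QG^{1/2}$, where $G=W^\top W$ and $Q$ has orthonormal columns. Let $Y$ be the span of the eigenvectors of $G$ whose eigenvalues lie outside $[1-\varepsilon,1+\varepsilon]$. Let $Z\subseteq Y$ be the span of those with eigenvalues below $1/2$. Since $\|G-I\|_F^2\le m^2\tau^2$, we have $\dim Y\le q$ and $\dim Z\le\rho\le q$. Let $P$ be the orthogonal projection onto $Y$, and let $P^\perp=I-P$.

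#### B.1. Reduction to Few Gram Matrices

Fix an equally spaced grid of $O(m/\delta)$ points from $-4$ to $4$, with spacing at most $\delta/(2m)$. The *type* of $z\in Z$ records the sign of the difference between each coordinate of $(z,G^{1/2}z)$ and each grid point.

**Lemma 2** *(a) Each $G$ has $\exp\widetilde O(\rho)$ types. As $G$ varies, its set of types takes $\exp\widetilde O(m\rho^2)$ values.*

*(b) Let $a=z+h$ be $k$-sparse, with $z\in Z$, $h\perp Z$ and $\|G^{1/2}a\|\le2$. Suppose that $z_0$ has the same type for a Gram matrix $G_0$ as $z$ has for $G$. Then there is $h_0$ with $\|h-h_0\|\le\delta/(2\sqrt m)$ such that $a_0=z_0+h_0$ is $k$-sparse and*
$$\|G^{1/2}a-G_0^{1/2}a_0\|\le\delta+3\|G^{1/2}-G_0^{1/2}\|.$$

**Proof.** (a) Let $r=\dim Z$. The case $r=0$ is trivial. In a basis of $Z$, the types are the sign vectors of $H=O(m^2/\delta)$ affine functions on $\mathbb R^r$. By (F2), there are at most $(CH)^r$ of them.

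Form a matrix whose rows are the coefficient vectors of these functions and of the constant function $1$. It has rank $r+1$. The signs of its maximal minors determine the set of types, because the chirotope of a vector configuration determines its covectors (Björner et al., 1999, Chapter 3). There are at most $(H+1)^{r+1}$ such minors. Each is a polynomial of degree at most $r$ in the $2mr$ coefficients of the linear parts. Apply (F2) and sum over $r\le\rho$.

(b) The subspace $Z$ is invariant under $G$, so $\|G^{1/2}z\|\le2$ and $\|h\|\le2\sqrt2<3$. Set $h_0=h$ on the support of $a$, and $h_0=-z_0$ elsewhere. Outside the support, $|z_j|=|h_j|<3$, so equality of types gives $|z_j-z_{0j}|\le\delta/(2m)$. This bounds $\|h-h_0\|$. Equality of types also gives $\|G^{1/2}z-G_0^{1/2}z_0\|\le\delta/2$. Finally, use $\|G_0^{1/2}\|\le\sqrt m$ and the triangle inequality. ∎

**Lemma 3** *The Gram matrices of $\mathcal W_\tau$ can be divided into classes such that replacing $G$ by another member of its class, with $Q$ fixed, changes $f_W$ by at most $C\varepsilon$ on the unit ball. The logarithm of the number of classes is $\widetilde O(mq)$ for bounded codes and $\widetilde O(mq+m\rho^2)$ for sparse coding.*

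**Proof.** The matrix $K=(G^{1/2}-I)P$ has rank at most $q$ and norm at most $\sqrt m$. It satisfies
$$\|(G^{1/2}-I-K)a\|\le\varepsilon\|P^\perp a\|\le2\varepsilon\|G^{1/2}a\|.$$
A net of low-rank matrices gives $\exp\widetilde O(mq)$ classes within which $\|K-K_0\|\le\varepsilon/(\Lambda\sqrt m)$.

For bounded codes, take an optimal $a$ for $G$ and put $D=\|(G^{1/2}-G_0^{1/2})a\|$. Then $D\le\varepsilon+4\varepsilon+2\varepsilon(2+D)$, so $D\le12\varepsilon$.

For sparse coding, refine the classes according to their sets of types. Within a class, $\|G^{1/2}-G_0^{1/2}\|\le3\varepsilon$, and Lemma 2(b) applies.

In either case, an optimal reconstruction for $G$ is within $C\varepsilon$ of an admissible reconstruction for $G_0$ with the same penalty. Exchanging $G$ and $G_0$ proves the claim. ∎

#### B.2. A Fixed Gram Matrix

**Lemma 4** *For fixed $G$, the loss vectors $(f_W(x_i))_i$ have an $\ell_\infty$ cover of radius $C\varepsilon$ and log-size $\widetilde O(m(1+q)/\varepsilon^2)$.*

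**Proof.** For a sample point $x$, put
$$F(a)=2x\cdot Wa-\|Wa\|^2,\qquad\Gamma=\max_{a\text{ admissible}}\big(F(a)-g(a)\big)=\|x\|^2-f_W(x).$$
Then $\Gamma\ge0$ and $F\le1$.

If $\tau>\varepsilon$, then $q=m$. The value $\Gamma$ is $4$-Lipschitz in $Q^\top x$, so it suffices to apply (F1) to each column of $Q$ at radius $\varepsilon/\sqrt m$. Assume from now on that $\tau\le\varepsilon$.

*Step 1: centers.* There is a set $\mathcal Y\subset Y$, independent of $Q$ and of log-size $\widetilde O(q)$, with the following property. For every admissible $a$ with $\|Wa\|\le2$, there are $y\in\mathcal Y$ and an admissible $a'$ such that
$$g(a')=g(a),\qquad\|W(a-a')\|\le\delta,\qquad\|Pa'-y\|\le\delta.\tag{1}$$
For bounded codes, take $a'=a$ and a $\delta$-net of the ball of radius $\Lambda\sqrt m$ in $Y$. For sparse coding, choose one representative of each type. Take all sums of a representative and a point of a $\delta/2$-net of the ball of radius $3$ in $Y$, and apply Lemma 2(b) with $G_0=G$.

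Condition (1) implies $\|Wy\|\le3$ and $\|a'-y\|\le3$. We may therefore keep only the centers for which $\|Wy\|\le3$ and all the compact sets
$$H_j=\{h\in[-3,3]:y_j+h\in A_j\}$$
are nonempty.

Put $t=P^\perp W^\top x$. Its coordinates are $t_j=v_j\cdot x$, where $v_j=WP^\perp e_j$ has norm at most $2$. For $h\in[-3,3]^m$, we claim that
$$\big|F(y+h)-F(y)-2t\cdot h+\|h\|^2\big|\le\varepsilon\|h\|^2+\kappa\|Ph\|.\tag{2}$$
Indeed, $F(y+h)=F(y+Ph)+2t\cdot h-\|WP^\perp h\|^2$. Moreover,
$$|F(y+Ph)-F(y)|\le8\sqrt m\|Ph\|+m\|Ph\|^2,$$
$$\big|\|WP^\perp h\|^2-\|h\|^2\big|\le\varepsilon\|h\|^2+\|Ph\|^2.$$
Since $\|Ph\|\le3\sqrt m$, inequality (2) follows.

*Step 2: duality.* For $\nu\in Y$ with $\|\nu\|\le\kappa$, and for $\theta\in[0,1]$, define
$$\phi_j^{y,\nu,\theta}(u)=\max_{h\in H_j}\big\{2uh-(1+5\varepsilon)h^2-g_j(y_j+h)-\nu_jh-\theta\mathbf 1[y_j+h\ne0]\big\},$$
$$D(y,\nu,\theta)=F(y)+\theta k+\sum_j\phi_j^{y,\nu,\theta}(t_j).$$
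The functions $\phi_j^{y,\nu,\theta}$ do not depend on $Q$.

Replace each maximum by a maximum over probability measures $\mu_j$ on $H_j$. The resulting payoff is affine and upper semicontinuous in $\mu=(\mu_j)_j$, and affine and continuous in $(\nu,\theta)$. Both domains are compact and convex. The minimax theorem therefore gives a saddle point $(\mu,\nu^*,\theta^*)$ for each $y$. If $h$ has marginals $\mu_j$ and mean $\bar h$, then
$$D(y,\nu^*,\theta^*)=F(y)+\mathbb E\big[2t\cdot h-(1+5\varepsilon)\|h\|^2-g(y+h)\big]-\kappa\|P\bar h\|-\big(\mathbb E\|y+h\|_0-k\big)_+.\tag{3}$$
Each $\mu_j$ is concentrated on maximizers, so $2\bar h_j$ is a subgradient of $\phi_j^{y,\nu^*,\theta^*}$ at $t_j$.

*Step 3: rounding.* We show that
$$D(y,\nu^*,\theta^*)\le\Gamma-4\varepsilon\|\bar h\|^2.\tag{4}$$
Let $\pi_j=\Pr(y_j+h_j\ne0)$, and append one dummy probability to make the total an integer. Dependent rounding (Srinivasan, 2001) gives indicators $\chi_j$ with these means, constant sum and nonpositive pairwise covariances. Consequently,
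$$\sum_{l\ne j}|\operatorname{Cov}(\chi_j,\chi_l)|\le\operatorname{Var}\chi_j.$$
Put $a_j=\chi_j\tilde a_j$, where the $\tilde a_j$ are drawn independently from the laws of $y_j+h_j$ conditioned to be nonzero. Put $a_j=0$ if $\pi_j=0$. Then $h=a-y$ has marginals $\mu_j$. With $b_j=\mathbb E\tilde a_j$,
$$\sum_{j\ne l}|\operatorname{Cov}(a_j,a_l)|=\sum_{j\ne l}|b_jb_l|\,|\operatorname{Cov}(\chi_j,\chi_l)|\le\sum_jb_j^2\operatorname{Var}\chi_j\le\sum_j\operatorname{Var}a_j.$$
The ACs now give $\mathbb E\|W(h-\bar h)\|^2\le(1+\varepsilon)\mathbb E\|h-\bar h\|^2$. Applying (2) to $\bar h$ yields
$$\mathbb EF(a)\ge F(y)+2t\cdot\bar h-(1+\varepsilon)\mathbb E\|h\|^2-\kappa\|P\bar h\|.$$
On the other hand, $\|a\|_0$ is always the floor or the ceiling of its mean. Since $F-g\le1$ and $\Gamma\ge0$,
$$\mathbb E[F(a)-g(a)]\le\Gamma+\Pr(\|a\|_0>k)\le\Gamma+(\mathbb E\|a\|_0-k)_+.$$
Substituting the last two inequalities into (3) proves (4).

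*Step 4: compression.* We have $x\cdot Wy=(PQ^\top x)\cdot G^{1/2}y$. By (F1), we can specify all the vectors $PQ^\top x_i$ to Euclidean accuracy $\varepsilon$ with $\widetilde O(q^2/\varepsilon^2)$ bits. This gives estimates $\widehat F_i(y)$ within $6\varepsilon$ of $F(y)$. Given also a sketch, define
$$\widehat\Gamma_i=\max_{y\in\mathcal Y}\ \inf_{\nu,\theta}\big\{\widehat F_i(y)+\theta k+S_i(\phi^{y,\nu,\theta})\big\}.$$
We choose the sketch by making two families of requests.

First, for each $i$ and $y$, make the exact request at $(\nu^*,\theta^*)$ with $s=2\bar h$. Lemma 1 and (4) give $\widehat\Gamma_i\le\Gamma_i+7\varepsilon$.

Second, for each $i$, take an optimal code, choose $y$ and $a'$ by (1), and put $h'=a'-y$. For each $(\nu,\theta)$ in a net, make the request with $s=2h'$ in which $\alpha_j$ is the expression defining $\phi_j^{y,\nu,\theta}(t_j)$, evaluated at $h'_j$. We have $\|a'\|_0\le k$, $\|h'\|\le3$ and $\kappa\|Ph'\|\le\varepsilon$. Thus (1) and (2) give
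$$F(y)+\theta k+\sum_j\alpha_j\ge F(a')-g(a')-C\varepsilon\ge\Gamma_i-C\varepsilon.$$
For a net of mesh $(\varepsilon/2m)^C$, the Lipschitz property of $S_i$ extends the lower estimate of Lemma 1 to all $(\nu,\theta)$. Hence $\widehat\Gamma_i\ge\Gamma_i-C\varepsilon$.

The logarithm of the number of requests is $\widetilde O(1+q)$. The whole description therefore takes $\widetilde O(m(1+q)/\varepsilon^2)$ bits. ∎

#### B.3. From Covers to Estimation Error

Let $\mathcal N(\varepsilon)$ be the largest $\ell_\infty$ covering number of the loss class on $n$ points. Symmetrization and Dudley's inequality give
$$\Delta\le C\inf_{0<\alpha\le1}\Big(\alpha+n^{-1/2}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big).\tag{5}$$
For bounded codes, Lemmas 3 and 4 give
$$\sqrt{\log\mathcal N(\varepsilon)}=\widetilde O\Big(\frac{\sqrt m}{\varepsilon}+\min\Big\{\frac m\varepsilon,\ \frac{m^{3/2}\tau}{\varepsilon^2}\Big\}\Big).$$
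Use $\alpha=n^{-1/2}$ with the first branch of the minimum. With the second, use $\alpha=\max\{n^{-1/2},(m^3\tau^2/n)^{1/4}\}$, capped at one. This proves $\Delta_{\rm b}\lesssim\Phi(m)$. Sparse coding adds $\widetilde O(\rho\sqrt m)$ to the integrand, which proves $\Delta_{\rm sc}\lesssim\Psi(m)$.

It remains to prove the bounds that do not involve $\tau$. Let $R$ be a normalized Gaussian matrix with $d'=\widetilde O(k/\varepsilon^2)$ rows. For any fixed $W$, with probability at least $1/2$ it preserves squared norms within a factor $1\pm\varepsilon$ on every subspace $\operatorname{span}(x_i,W_S)$ with $|S|\le k$. In that event, $|f_{RW}(Rx_i)-f_W(x_i)|\le\varepsilon$ for all $i$. Given a maximal $C\varepsilon$-separated family of loss vectors, some single $R$ therefore works for half its members. It suffices to count their reduced losses to accuracy $O(\varepsilon)$, as functions of the $d'm$ entries of $V=RW$.

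For bounded codes, round each column of $V$ to accuracy $\varepsilon/(k\Lambda)$. This gives $\log\mathcal N(\varepsilon)=\widetilde O(mk/\varepsilon^2)$.

For sparse coding, the reduced losses are determined to accuracy $\varepsilon$ by the signs of
$$\det\operatorname{Gram}(V_S)\quad\text{and}\quad\det\operatorname{Gram}(V_S,Rx_i)-u\det\operatorname{Gram}(V_S),$$
where $|S|\le k$ and $u\in\varepsilon\mathbb Z\cap[0,2]$. By (F2), $\log\mathcal N(\varepsilon)=\widetilde O(mk^2/\varepsilon^2)$.

Substitution in (5) completes the upper bounds of Theorems 1 and 3. ∎

### C. Proofs of the Lower Bounds

In this section, $g=0$ and $k\le m/3$. Say that $N\ge2$ points are *shattered with gap $\gamma$* if there are thresholds $b_i$ with the following property. For every $\sigma\in\{0,1\}^N$, some $W\in\mathcal W_\tau$ has $f_W(x_i)\le b_i$ when $\sigma_i=1$ and $f_W(x_i)\ge b_i+\gamma$ when $\sigma_i=0$.

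Take the uniform distribution on such points, and let $\hat p_i$ be the empirical frequencies. Choosing $\sigma_i=1$ exactly when $\hat p_i>1/N$ gives
$$L-\widehat L\ge\sum_i\Big(\frac1N-\hat p_i\Big)\Big(b_i+\frac\gamma2\Big)+\frac\gamma2\sum_i\Big|\frac1N-\hat p_i\Big|.$$
The first sum has mean zero. The mean absolute deviation of a binomial variable then gives
$$\Delta\ge c\gamma\min\{1,\sqrt{N/n}\}.\tag{6}$$

A construction with at most $3k$ components can be repeated $\lfloor m/(3k)\rfloor$ times in orthogonal subspaces, with any remaining components orthogonal to everything else. This multiplies the number of shattered points by at least $m/(6k)$.

#### C.1. Orthogonal Components

Let $J=\lceil n/m\rceil$. Take orthonormal vectors $e_j$ and $e_{ji}$ for $j\le m$ and $i\le J$. For arbitrary signs $\zeta_{ji}$, set
$$x_{ji}=\frac{e_j+e_{ji}}{\sqrt2},\qquad w_j=\frac1{\sqrt2}\Big(e_j+\frac1{\sqrt J}\sum_i\zeta_{ji}e_{ji}\Big).$$
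The components are orthonormal, and $f_W(x_{ji})=1-(1+\zeta_{ji}/\sqrt J)^2/4$. Thus $mJ\ge n$ points are shattered with gap $J^{-1/2}$. By (6), for every $\tau$,
$$\Delta\ge c\min\{1,\sqrt{m/n}\}.\tag{7}$$
This holds both for $A_j=\mathbb R$ and for $A_j=[-2,2]$.

#### C.2. Weakly Interacting Components

We use two published results.

**Codes** (Spielman, 1996). There are systematic binary codes $\mathrm{Enc}$ for $p$-bit messages with length $O(p)$, relative distance at least $c$, and encoding circuits of size $O(p)$.

**Assignment testers** (Dinur, 2007, building on Ben-Sasson & Sudan, 2008). A Boolean circuit of size $s$ has an associated system of at most $Cs\log^C(2s)$ constraints, each on $O(1)$ input or auxiliary bits. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\gamma$ from all accepted inputs, then every extension violates at least a $c\gamma$ fraction of the constraints.

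The next lemma uses them to make a single stored bit change an optimal value by a constant fraction.

**Lemma 5** *There is an absolute $c_1>0$ with the following property. For every $p\ge1$ there are $N\le Cp\log^C(2p)$, a number $N_0$, an $N\times N$ matrix $B$ with $\|B\|\le1$, and vectors $\varphi_\sigma,\psi_t\in\{0,\pm1\}^N$ for $\sigma\in\{0,1\}^p$ and $t\le p$. The supports of $\varphi_\sigma$ and $\psi_t$ are disjoint, and*
$$V(s)=\sqrt N\|Bs\|+(\varphi_\sigma+\psi_t)\cdot s$$
*equals $N+N_0$ at some $s\in\{\pm1\}^N$ if $\sigma_t=1$, while $V\le N+N_0-c_1N$ on $[-1,1]^N$ if $\sigma_t=0$.*

**Proof.** Consider the circuit of size $O(p)$ that accepts exactly the pairs of codewords whose messages have a $1$ in a common position. It accepts $(\mathrm{Enc}(\sigma),\mathrm{Enc}(e_t))$ if $\sigma_t=1$. Otherwise this input has constant relative distance from every accepted input. Apply the assignment tester, and write bits as signs.

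For each constraint $E$, introduce a reference sign $s_{E0}$, a copy $s_{Ev}$ of each of its variables, and a selector sign $s_{E\alpha}$ for each satisfying local assignment $\alpha$. Let $N$ be the total number of signs. With $z_{E\alpha}=(s_{E\alpha}+s_{E0})/2$, impose the homogeneous equations
$$\sum_\alpha z_{E\alpha}=s_{E0},\qquad s_{Ev}=\sum_\alpha z_{E\alpha}\alpha_v.$$
When $s_{E0}=1$, these can be satisfied exactly when the copies satisfy $E$. Also require each copy of an auxiliary variable to equal the mean of all its copies.

The local equations form a block diagonal matrix with bounded blocks, and the consistency equations form an orthogonal projection. After scaling by a constant, the whole system is therefore $As=0$ with $\|A\|\le1$. Put $B=(I-A^\top A)^{1/2}$.

Let $\varphi_\sigma$ prescribe $\mathrm{Enc}(\sigma)$ on the copies of the first half of the input. Let $\psi_t$ prescribe $\mathrm{Enc}(e_t)$ on the copies of the second half, and $+1$ on the reference signs. Both vanish elsewhere. Let $N_0$ be their total support size. If $\sigma_t=1$, a satisfying assignment gives $V=N+N_0$.

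Suppose $\sigma_t=0$. By convexity it suffices to consider $s\in\{\pm1\}^N$. Give the input variables their prescribed values, and give each auxiliary variable the majority value of its copies. At least $cN$ constraints are violated. Each of them has a failed local equation, a copy that differs from the majority, or a sign that differs from its prescription. In the first two cases, the unscaled residual has absolute value at least one. Hence
$$\|As\|^2+N_0-(\varphi_\sigma+\psi_t)\cdot s\ge cN.$$
The claim follows from $\sqrt N\|Bs\|\le N-\|As\|^2/2$. ∎

We now spread these interactions over many pairs of components, so that every cosine is small.

**Lemma 6** *Let $0<\eta\le c$, and let $p$ be an integer with*
$$1\le p\le c\min\{k,\ k^2\tau^2/\eta^2\}/\log^C(2k).$$
*Then at most $3k$ components shatter at least $ckp/\eta^2$ points with gap $c\eta$. This holds both for $A_j=\mathbb R$ and for $A_j=[-2,2]$.*

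**Proof.** Take the objects of Lemma 5. Put $b=\lfloor k/(2N)\rfloor$ and $M=Nb\in[k/4,k/2]$. By assumption, $b$ exceeds a large constant. For an $M\times N$ standard Gaussian matrix $R$, let $J=\sqrt{\pi N/2}\,RB/M$. Gaussian concentration and a net argument give a realization such that, for all $s\in\mathbb R^N$,
$$\|Js\|_1=(1\pm c_1/4)\sqrt N\|Bs\|,\qquad\|J\|\le C/\sqrt b,\qquad\max_{j,i}|J_{ji}|\le C\sqrt{N\log k}/k.\tag{8}$$

*Components.* We use three groups, with $k+4M\le3k$ components in total:

- $4M$ sign components $(i,l,\zeta,\zeta')$, with $i\le N$, $l\le b$ and $\zeta,\zeta'\in\{\pm1\}$;
- $2M$ relay components $(j,\xi)$, with $j\le M$ and $\xi\in\{\pm1\}$;
- $k-2M$ padding components.

Let $E$ be the symmetric matrix with entry $-\xi\zeta J_{ji}$ between $(j,\xi)$ and $(i,l,\zeta,\zeta')$, and zero elsewhere. Then $\|E\|=\sqrt{8b}\|J\|\le C$. The matrix $G=I+\eta E$ has unit diagonal and off-diagonal entries of absolute value at most $\tau$. It also satisfies $G\succeq\frac34I$.

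*Memory.* Put $\mu=1/(6\sqrt k)$ and $D=\lfloor c_2k/\eta^2\rfloor$, where $c_2$ is a small constant. A pattern consists of messages $\sigma^1,\dots,\sigma^D\in\{0,1\}^p$. Given signs $\omega_{ril}$, define a matrix with $D$ rows by
$$U_{r,(i,l,\zeta,\zeta')}=2\eta\mu\,\zeta\zeta'\omega_{ril}\,(\varphi_{\sigma^r})_i,$$
with zero columns for the other components. For a fixed pattern and random $\omega$, this matrix consists of four signed copies of a $D\times M$ matrix with independent centered entries. With probability at least $1/2$,
$$\|U\|\le C\eta\mu(\sqrt D+\sqrt M)\le1/2.$$
Fix $\omega$ so that this bound holds for at least half of all patterns. For each such pattern, define
$$W=\begin{pmatrix}I/\sqrt2\\U\\(G-I/2-U^\top U)^{1/2}\end{pmatrix}.$$
Its Gram matrix is $G$. Since $G\succeq\frac34I$, all least-squares codes have norm at most $2$, and the two choices of $A_j$ give the same loss.

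*Points.* For a given $r$, call a sign component *active* if $\zeta'=\omega_{ril}$. All other components are active. Let $u_r^0$ equal $\mu$ on active components and zero elsewhere. Let $u'_t$ equal $\mu\zeta(\psi_t)_i$ on sign components and zero elsewhere. Define
$$x_{rt}=\big(\sqrt2(u_r^0+\eta u'_t),\ e_r/2,\ 0\big).$$
These points lie in the unit ball and do not depend on the pattern. We have $u=W^\top x_{rt}=u_r^0+\eta u^1$, where $\|u^1\|\le1$. The vector $u^1$ vanishes on relay and padding components, and equals $\mu\zeta(\varphi_{\sigma^r}+\psi_t)_i$ on active sign components.

*Loss.* We have
$$\|x_{rt}\|^2-f_W(x_{rt})=\max_{|S|\le k}u_S^\top G_{SS}^{-1}u_S.$$
For a support $S$, let $bs_i$ be the sum of $\zeta$ over its active sign components with first index $i$. Let $z_j$ be the sum of $\xi$ over its relay components with index $j$. Then $s\in[-1,1]^N$ and $z\in[-1,1]^M$. Expanding the inverse gives, with an absolute constant in the remainder,
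$$u_S^\top G_{SS}^{-1}u_S=\|(u_r^0)_S\|^2+2\eta\mu^2b\big[(\varphi_{\sigma^r}+\psi_t)\cdot s+z\cdot Js\big]+O(\eta^2).$$
The first term is at most $k\mu^2$. Every pair of sign vectors $(s,z)$ arises from a support of $k$ active components, for which the first term equals $k\mu^2$.

By (8) and Lemma 5, such a support makes the bracket at least $N+N_0-c_1N/4$ when $\sigma^r_t=1$. When $\sigma_t^r=0$, the bracket is at most $N+N_0-3c_1N/4$ for every support. The two cases are therefore separated, with thresholds independent of the pattern, by
$$c_1\eta\mu^2M-O(\eta^2)\ge c\eta.$$
At least half of the $2^{Dp}$ patterns are realized. The Sauer–Shelah lemma gives $\lfloor Dp/2\rfloor$ shattered points. ∎

**Proof of the lower bound in Theorem 3.** For $\tau=0$, use (7). Otherwise take $\eta=\min\{c,(mk^2\tau^2/n)^{1/4}\}$ and the largest $p$ allowed by Lemma 6. Orthogonal copies and (6) give
$$\Delta\ge c\min\{\eta,\sqrt{mp/n}\}\gtrsim\min\Big\{\eta,\ \sqrt{\frac{mk}n},\ \frac{k\tau}\eta\sqrt{\frac mn}\Big\}=\min\Big\{\eta,\sqrt{\frac{mk}n}\Big\}.$$
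If no $p\ge1$ is allowed, then $\min\{k,k^2\tau^2/\eta^2\}\lesssim1$, and the same conclusion follows from (7). Together with (7), this proves $\Delta\gtrsim\min\{1,\Phi(k)\}$ for both choices of $A_j$. ∎

#### C.3. Nearly Dependent Components

**Lemma 7** *Let $k\ge2$, and let $p$ be an integer with*
$$\log_2k\le p\le c\min\{k,\ k^2\tau^2/\log k\}.$$
*Then sparse coding with at most $2k$ components shatters $\lfloor k/4\rfloor p^2$ unit vectors with thresholds zero and gap $c/\log k$. These vectors lie in a subspace of dimension at most $k$.*

**Proof.** We first construct a subspace whose sparse vectors encode the pattern. We then make it the approximate kernel of a dictionary.

Put $K=\lfloor k/4\rfloor$, $J=\lceil\log_2k\rceil$ and $N=J+3p\le4p$. Put $M=k+1-2N-K\in[k/2,k]$. Choose distinct addresses $\beta_1,\dots,\beta_K\in\{0,1\}^J$. Fix a pattern $(\sigma_{jil})$, with $j\le K$ and $i,l\le p$.

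*Linear forms.* On vectors
$$\xi=(\xi_0,u,v,t,t')\in\mathbb R\times\mathbb R^J\times(\mathbb R^p)^3=\mathbb R^{N+1},$$
consider three groups of linear forms:

- for each of the $N$ coordinates $\xi_r$ with $r\ne0$, two copies of $\xi_r$ and two copies of $\xi_r-\xi_0$;
- for each $j\le K$, the memory form
$$\sum_{l=1}^p3^l\Big(\sum_{i=1}^p\sigma_{jil}v_i-t_l-t'_l\Big)+\gamma_j\cdot(u-\xi_0\beta_j);$$
- $M$ further forms $\phi_r\cdot\xi$.

The vectors $\gamma_j$ and $\phi_r$ are independent standard Gaussians. There are $k+2N+1\le2k$ forms. Their vector of values is $k$-sparse exactly when at least $2N+1$ of them vanish.

*Sparse solutions.* We claim that, almost surely, a vector with $\xi_0=1$ annihilates at least $2N+1$ forms if and only if it is Boolean, $u=\beta_j$ for some $j$, and the $j$-th memory form vanishes.

Fix Boolean values for all but $e$ of the $N$ coordinates. Choose $e+1$ forms from the last two groups, and restrict to points with $u\ne\beta_j$ for each chosen memory form $j$. At each such point, vanishing of the chosen forms imposes $e+1$ independent affine conditions on the Gaussian parameters. The point has only $e$ degrees of freedom. The parameters that admit a solution therefore form a semialgebraic set of positive codimension, which has measure zero. There are finitely many choices to consider.

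Consequently, almost surely, every point with $e$ non-Boolean coordinates annihilates at most $2(N-e)+e+1$ forms. The last unit can come only from a memory form with $\beta_j=u$. This proves necessity, and sufficiency is immediate.

*Outputs.* Define
$$O\xi=(\xi_0,u,v,t),\qquad o_{jil}=(1,\beta_j,e_i,e_l).$$
Uniqueness of base-three expansions shows that $o_{jil}$ is the output of a sparse solution exactly when $\sigma_{jil}=1$. Indeed, the memory equation forces $t+t'=(\sigma_{ji1},\dots,\sigma_{jip})$.

Suppose $\sigma_{jil}=0$, and write $o=o_{jil}$. Every sparse solution has either $\xi_0=0$, or an output proportional to a Boolean vector that differs from $o$ and has first coordinate one. Comparing the first coordinate, and in the second case also a coordinate of disagreement, gives
$$\Big\|O\xi-\frac o{\|o\|}\Big\|^2\ge\frac1{2\|o\|^2}\ge\frac1{2(J+3)}.\tag{9}$$

*Angular constraints.* Scale the first two groups of forms by $\delta>0$. Let $T$ be the resulting matrix of forms, and let $\Pi$ be the orthogonal projection onto its range. As $\delta\to0$, $\Pi$ tends to the projection $\Pi_0$ onto a uniformly random $(N+1)$-dimensional subspace of the last $M$ coordinates.

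Apply concentration for random projections to the vectors $e_r$ and $(e_r\pm e_s)/\sqrt2$. Since $\log_2k\le p\le ck$, there is a realization for which the claim above holds and
$$(\Pi_0)_{rr}\le1/4,\qquad|(\Pi_0)_{rs}|\le C\sqrt{p\log k}/k\le\tau/4\quad(r\ne s).$$
Fix a sufficiently small $\delta$. For all sufficiently small $\eta>0$, the columns of
$$W=\begin{pmatrix}I-\Pi\\\eta OT^+\end{pmatrix}$$
then satisfy the ACs after normalization. Here $T^+$ is the left inverse $(T^\top T)^{-1}T^\top$. Normalization does not change the sparse coding loss.

*Loss.* Take $x_{jil}=(0,o_{jil}/\|o_{jil}\|)$. These points span at most $1+J+2p\le k$ dimensions. Since $WT\xi=(0,\eta O\xi)$, the loss is zero when $\sigma_{jil}=1$.

Suppose $\sigma_{jil}=0$. Let $a$ be a least-squares code on a support $S$ with $|S|\le k$. Write $a=z+h$, where $z\in\operatorname{range}(T)\cap\mathbb R^S$ and $h\in\mathbb R^S$ is orthogonal to this intersection. The map $I-\Pi$ is injective on the space of such $h$, and $\|(I-\Pi)h\|\le1$. Hence $h$ is bounded independently of $\eta$, so $\eta OT^+h\to0$ as $\eta\to0$.

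The vector $\eta T^+z$ is a sparse solution, so (9) applies to it. There are finitely many supports and points. For small enough $\eta$, the loss is therefore at least $1/(3(J+3))$ whenever $\sigma_{jil}=0$. ∎

**Proof of the lower bound in Theorem 1.** Take the largest $p$ allowed by Lemma 7. Orthogonal copies and (6) give
$$\Delta_{\rm sc}\gtrsim\min\big\{1,\ \min\{k,k^2\tau^2\}\sqrt{m/n}\big\}.$$
If $k=1$ or no $p$ is allowed, then $\min\{k,k^2\tau^2\}\lesssim1$, and this bound follows from (7). Combining it with Section C.2 gives $\Delta_{\rm sc}\gtrsim\min\{1,\Psi(k)\}$. Parts (a) and (b) of Theorems 1 and 3 follow by substitution. ∎

**Proof of Theorem 2.** Apply Lemma 7 with $\tau=m^{-1/2}$ and $p=\lfloor cm/\log m\rfloor$, and pad the dictionary with orthogonal components. Take the uniform distribution on the shattered points. There are at least $cm^3/\log^2m$ of them.

These points span at most $k$ dimensions, so an orthonormal dictionary represents all of them exactly. Every empirical minimizer thus has $\widehat L=0$ and $\mathbb EL\le\Delta_{\rm sc}$. Theorem 1 gives (a).

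For (b), let the pattern be the indicator of the sampled points. The corresponding dictionary has zero training loss. At least half of the points are unsampled, and each of them has loss at least $c/\log m$. ∎
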